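\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\rr}{{\bf r}(\Sigma)}

\title{A Short Proof of the Koltchinskii--Lounici Bounds\\ for Sample Covariance Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hat\Sigma$ be the sample covariance of $n$ independent copies of a centered Gaussian vector $X$ with covariance $\Sigma$ in a separable Banach space. Koltchinskii and Lounici proved that
$$
\E\|\hat\Sigma-\Sigma\|\asymp\|\Sigma\|\biggl(\sqrt{\frac{\rr}{n}}\vee\frac{\rr}{n}\biggr),
\qquad \rr=\frac{(\E\|X\|)^2}{\|\Sigma\|}.
$$
They also obtained the upper bound, with exponential tails, for subgaussian and pregaussian vectors, and a concentration inequality for $\|\hat\Sigma-\Sigma\|$ in the Gaussian case. We give short proofs of all these results in their original generality. The upper bound uses only Taylor's formula, a shift of the Gaussian measure and the inequalities of Jensen, Cauchy--Schwarz and Markov. Generic chaining and the majorizing measure theorem are replaced by the observation that a certain finite quantity $A$ satisfies $A\le\sqrt A$. Concentration holds because $(\|\Sigma\|+\|\hat\Sigma-\Sigma\|)^{1/2}$ is a Lipschitz function of the underlying standard Gaussian variables.
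\end{abstract}

\section{Introduction}

Let $E$ be a real separable Banach space and let $U$ be the closed unit ball of its dual $E^*$. Consider independent copies $X_1,\dots,X_n$ of a centered, weakly square integrable random vector $X$ in $E$. The covariance operator and the sample covariance operator act from $E^*$ to $E$ by
$$
\Sigma u:=\E\langle X,u\rangle X,\qquad
\hat\Sigma u:=\frac1n\sum_{j=1}^n\langle X_j,u\rangle X_j .
$$
The norm of an operator $B:E^*\to E$ is $\|B\|=\sup_{u,v\in U}|\langle Bu,v\rangle|$. By Cauchy--Schwarz, $\|\Sigma\|=\sup_{u\in U}\langle\Sigma u,u\rangle$. We exclude the trivial case $\Sigma=0$.

We write $P$ for the law of $X$, $P_n$ for the empirical measure, and $Pf$, $P_nf$ for the corresponding integrals. The constants implied by $\lesssim$ and $\asymp$ are absolute. As usual, $\|\eta\|_{\psi_2}:=\inf\{c>0:\E e^{\eta^2/c^2}\le2\}$. Since $e^x-1\ge x\vee x^2/2$ for $x\ge0$,
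\begin{equation}\label{psi}
\E\eta^2\le\|\eta\|_{\psi_2}^2,\qquad \E\eta^4\le2\|\eta\|_{\psi_2}^4 .
\end{equation}

\begin{definition}
The vector $X$ is \emph{pregaussian} if $\Sigma$ is also the covariance of a centered Gaussian vector $Y$ in $E$. In that case, the \emph{effective rank} of $\Sigma$ is
$$
\rr:=\frac{(\E\|Y\|)^2}{\|\Sigma\|}.
$$
\end{definition}

Note that $\rr\ge2/\pi$, because $\E\|Y\|\ge\sup_{u\in U}\E|\langle Y,u\rangle|$.

\begin{definition}
The vector $X$ is \emph{$\kappa$-subgaussian} if $\|\langle X,u\rangle\|_{\psi_2}\le\kappa\langle\Sigma u,u\rangle^{1/2}$ for every $u\in E^*$.
\end{definition}

By \eqref{psi}, $\kappa\ge1$. For Gaussian vectors one can take $\kappa=\sqrt{8/3}$.

We reprove the following results of Koltchinskii and Lounici \cite{KL}:
\begin{itemize}
\item the expectation and tail bounds on $\|\hat\Sigma-\Sigma\|$ for subgaussian and pregaussian $X$, with the matching lower bound on the expectation for Gaussian $X$ (Theorems 4 and 9 there, Theorem \ref{main} below);
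\item the concentration of $\|\hat\Sigma-\Sigma\|$ around its median and its mean for Gaussian $X$ (Theorems 5 and 6 there, Theorems \ref{conc} and \ref{implicit} below).
\end{itemize}
Beyond basic properties of Gaussian vectors, the only theorem used without proof is the classical concentration inequality for Lipschitz functions of a standard Gaussian vector. It is needed only for the second item.

\section{Main results}

The upper bounds in \cite{KL} are deduced from generic chaining bounds for quadratic empirical processes, due to Mendelson \cite{Men}, Dirksen \cite{Dir} and Bednorz \cite{Bed}, together with Talagrand's majorizing measure theorem \cite{Tal}. Simpler proofs are known in special cases. Van Handel \cite{vH1} treats Gaussian vectors by Gaussian comparison, and Zhivotovskiy \cite{Zhi} treats the Euclidean norm by the PAC-Bayesian method. The general case has an additional difficulty. Already for $n=1$ it implies $\E\|X\|\lesssim\kappa\,\E\|Y\|$ for an arbitrary norm, which is a form of Talagrand's subgaussian comparison theorem.

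The simplest earlier route to the general case that we know is that of Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}. They show that $(P_nf^2)^{1/2}-(Pf^2)^{1/2}$ has subgaussian increments in the linear functional $f$. This is done in several stages, using Bernstein's inequality and separate arguments for small and large deviations. They then invoke the comparison theorem. That theorem now has much simpler proofs than the original one. Liu \cite{Liu} (see also van Handel \cite{vH2}) reduces it by tensorization to the Dudley--Fernique theorem. Zadik \cite{Zad} proves the majorizing measure theorem through estimation in Gaussian noise. Khribch and Ch\'erief-Abdellatif \cite{KC} obtain the comparison directly from Bayes risk, mutual information and optimal transport. They also mention a 2026 note of Zhivotovskiy, based on projection integrals and testing, which we have not seen.

The two lemmas below replace both halves of this route, including the proof of the comparison theorem. The first is a comparison inequality with an exponential tail, proved in one step from a scale $s$ to the scale $2s$. No chain is constructed, and no entropy or mutual information has to be estimated. Its proof allows the variance factor to be random at no extra cost. As a result, the increment bound needed for the sample covariance, which is the second lemma, reduces to Taylor's formula.

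Several ingredients are borrowed. The penalized width $w_s$ and its link with nearest point projections come from Pathak and Zhivotovskiy \cite[Theorem 2.2]{PZ} and Zadik \cite[Proposition 2.3]{Zad}; inequality \eqref{width} is a finite difference form of their identity. Inequality \eqref{shift} is the usual PAC-Bayesian change of measure \cite{CG,Zhi}. Arguments of this type are applied across scales in \cite{AB} and \cite{KC}, and the latter is the closest precedent for Lemma \ref{comparison} that we know. Condition \eqref{incr} is the standard assumption of the theory of self-normalized processes \cite{PKL}, and \eqref{taylor} is similar in spirit to an inequality of Delyon \cite{Del}. Bounding the deviation of a sample covariance in terms of itself goes back to Rudelson \cite{Rud}. What appears to be new is the self-bounding proof of Lemma \ref{comparison} and its use with a random variance factor.

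\begin{lemma}\label{comparison}
Let $H$ be a finite-dimensional Euclidean space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $g$ be a standard Gaussian vector in $H$. Let $T\subset H$ be a finite set containing $0$, and let $\sigma>0$ and $w$ satisfy
$$
\max_{x\in T}|x|\le\sigma,\qquad \E\max_{x\in T}(g,x)\le w .
$$
Suppose that real random variables $S_x$, $x\in T$, and $R\ge0$ satisfy $S_0=0$ and
\begin{equation}\label{incr}
\E\exp\Bigl\{\lambda(S_x-S_y)-\frac{\lambda^2}{2}R\,|x-y|^2\Bigr\}\le1,
\qquad x,y\in T,\ \lambda\in\mathbb R .
\end{equation}
Then, for any numbers $\theta>0$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$
\max_{x\in T}|S_x|\le(\theta^{-1}+\theta R)\bigl(12w+4\sigma\sqrt t\,\bigr).
$$
\end{lemma}

No independence between $R$ and the process $S$ is assumed.

\begin{proof}
Replacing $(S,R)$ by $(\theta S,\theta^2R)$, we may assume that $\theta=1$. Take $g$ independent of $(S,R)$ and write $\E_g$ for integration in $g$ alone. Put $a:=2+2R$. For $s>0$ and $x,y\in T$, define
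\begin{align*}
w_s(x)&:=\E_g\max_{z\in T}\Bigl[(g,z-x)-\frac s2|z-x|^2\Bigr],\\
\Phi_s(y)&:=\max_{x\in T}\Bigl[S_x-S_y-as|x-y|^2-6a\,w_s(x)\Bigr],\\
A&:=\sup_{s>0}\,\max_{y\in T}\,\E e^{s\Phi_s(y)} .
\end{align*}
Clearly $0\le w_s(x)\le w$. Bounding a maximum of exponentials by their sum and using \eqref{incr} with $\lambda=s$, we see that $A\le\operatorname{card}(T)<\infty$. We will show that $A\le\sqrt A$.

Fix $s>0$. Let $\pi:H\to T$ be the nearest point map, with ties broken by a fixed ordering of $T$, and write $\hat x:=\pi(x+g/(2s))$ for $x\in T$. We need two facts about these random points.

First, $\hat x$ attains the maximum in the definition of $w_{2s}(x)$, as is seen by completing the square. Using it as a candidate in the definition of $w_s(x)$ gives
\begin{equation}\label{width}
w_{2s}(x)+\frac s2\,\E_g|\hat x-x|^2\le w_s(x).
\end{equation}
Second, shifting $g$ by $b:=2s(x-y)$ turns $\hat y$ into $\hat x$. Hence, for every $\varphi:T\to\mathbb R$, Jensen's inequality gives
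\begin{equation}\label{shift}
\E_ge^{\varphi(\hat y)}
=\E_ge^{\varphi(\hat x)-(g,b)-|b|^2/2}
\ge\exp\bigl\{\E_g\varphi(\hat x)-2s^2|x-y|^2\bigr\}.
\end{equation}

Now fix $y\in T$ and put $D(z):=S_z-S_y-sR|z-y|^2$. By \eqref{incr}, $\E e^{2sD(z)}\le1$ for each $z\in T$. For every $x\in T$, the definitions of $\Phi_{2s}$ and $D$ yield
\begin{align*}
S_x-S_{\hat x}&\le\Phi_{2s}(\hat x)+2as|\hat x-x|^2+6a\,w_{2s}(x),\\
S_{\hat x}-S_y&\le D(\hat x)+2Rs|\hat x-x|^2+2Rs|x-y|^2 .
\end{align*}
Add these inequalities and integrate in $g$. Since $2a+2R\le3a$, the terms containing $|\hat x-x|^2$ and $w_{2s}(x)$ contribute at most $6a\,w_s(x)$, by \eqref{width}. Since $2R=a-2$, we obtain
$$
S_x-S_y-as|x-y|^2-6a\,w_s(x)\le\E_g\bigl[D(\hat x)+\Phi_{2s}(\hat x)\bigr]-2s|x-y|^2 .
$$
Multiply by $s$, apply \eqref{shift} with $\varphi=sD+s\Phi_{2s}$, and take the maximum over $x$:
$$
e^{s\Phi_s(y)}\le\E_g\,e^{sD(\hat y)+s\Phi_{2s}(\hat y)} .
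$$
The point $\hat y$ is independent of $(S,R)$. Therefore, by Cauchy--Schwarz,
$$
\E e^{s\Phi_s(y)}\le\max_{z\in T}\bigl(\E e^{2sD(z)}\bigr)^{1/2}\bigl(\E e^{2s\Phi_{2s}(z)}\bigr)^{1/2}\le\sqrt A .
$$
Thus $A\le\sqrt A$, and so $A\le1$.

Take $s=\sqrt t/\sigma$. By Markov's inequality, $\Phi_s(0)\le2\sigma\sqrt t$ with probability at least $1-e^{-2t}$. On this event,
$$
\max_{x\in T}S_x\le2\sigma\sqrt t+a\bigl(\sigma\sqrt t+6w\bigr)\le(1+R)\bigl(12w+4\sigma\sqrt t\,\bigr).
$$
The same argument applies to $-S$, and $2e^{-2t}\le e^{-t}$.
\end{proof}

The quadratic empirical process satisfies \eqref{incr} with a variance factor controlled by its own maximum.

\begin{lemma}\label{squares}
Let $H$ be a subspace of $L_2(P)$, with the induced norm $|\cdot|$, on which $\|f\|_{\psi_2}\le\kappa|f|$ for some $\kappa\ge1$. Let $T\subset H$ be finite, with $|f|\le\sigma$ on $T$. Then the variables $S_f:=(P_n-P)f^2$ satisfy \eqref{incr} with
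$$
R:=\frac{4\kappa^2}{n}\bigl(\Delta+2\kappa^2\sigma^2\bigr),\qquad\text{where }\ \Delta:=\max_{f\in T}|S_f| .
$$
\end{lemma}

\begin{proof}
For real $x$, the second derivative of $y\mapsto e^{xy-y^2/2}$ equals $e^{x^2/2}(z^2-1)e^{-z^2/2}$, where $z=y-x$. As $(z^2-1)e^{-z^2/2}\le2e^{-3/2}<1/2$, Taylor's formula gives
\begin{equation}\label{taylor}
e^{xy-y^2/2}\le1+xy+\tfrac14y^2e^{x^2/2},\qquad x,y\in\mathbb R .
\end{equation}
For distinct $f,h\in T$, put $\alpha:=(f-h)/(\kappa|f-h|)$ and $\beta:=f+h$. Then $Pe^{\alpha^2}\le2$ and, by \eqref{psi}, $P\beta^4\le2(2\kappa\sigma)^4$. Hence $P(\beta^2e^{\alpha^2/2})\le8\kappa^2\sigma^2$. For every real $\mu$, inequality \eqref{taylor} with $x=\alpha$ and $y=\mu\beta$ now gives
$$
Pe^{\mu\alpha\beta-\mu^2\beta^2/2}\le\exp\bigl\{\mu P(\alpha\beta)+2\kappa^2\sigma^2\mu^2\bigr\}.
$$
Take $\mu=\lambda\kappa|f-h|/n$, so that $n\mu\alpha\beta=\lambda(f^2-h^2)$. By independence of the observations,
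$$
\E\exp\Bigl\{\lambda(S_f-S_h)-\frac{\lambda^2\kappa^2}{2n}\bigl(P_n\beta^2+4\kappa^2\sigma^2\bigr)|f-h|^2\Bigr\}\le1 .
$$
Finally, $P_n\beta^2\le2P_nf^2+2P_nh^2\le4(\Delta+\sigma^2)\le4(\Delta+\kappa^2\sigma^2)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Suppose that $X$ is $\kappa$-subgaussian and pregaussian. Then, for every $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{tail}
\|\hat\Sigma-\Sigma\|\lesssim\kappa^2\|\Sigma\|\biggl(\sqrt{\frac{\rr}{n}}\vee\frac{\rr}{n}\vee\sqrt{\frac tn}\vee\frac tn\biggr).
\end{equation}
Moreover, for every $p\ge1$,
\begin{equation}\label{moments}
\bigl(\E\|\hat\Sigma-\Sigma\|^p\bigr)^{1/p}\lesssim p\,\kappa^2\|\Sigma\|\biggl(\sqrt{\frac{\rr}{n}}\vee\frac{\rr}{n}\biggr).
\end{equation}
For Gaussian $X$,
\begin{equation}\label{twosided}
\E\|\hat\Sigma-\Sigma\|\asymp\|\Sigma\|\biggl(\sqrt{\frac{\rr}{n}}\vee\frac{\rr}{n}\biggr).
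\end{equation}
\end{theorem}

\begin{proof}
Here and in the next section, write
$$
Z:=\|\hat\Sigma-\Sigma\|,\qquad\sigma:=\|\Sigma\|^{1/2},\qquad w:=\E\|Y\|=\sigma\sqrt{\rr}.
$$
Since $E$ is separable, $U$ is compact and metrizable in the weak$^*$ topology. Choose a dense sequence $u_1=0,u_2,\dots$ in $U$, and let
$$
T_m:=\{\langle\cdot,u_k\rangle:k\le m\}\subset L_2(P),\qquad H_m:=\operatorname{span}(T_m).
$$
The forms $\langle\hat\Sigma u,v\rangle$ and $\langle\Sigma u,v\rangle=\E\langle Y,u\rangle\langle Y,v\rangle$ are weak$^*$ continuous on $U\times U$, the latter by dominated convergence, as $\E\|Y\|^2<\infty$. Consequently, as $m\to\infty$,
\begin{equation}\label{approx}
\max_{f,h\in T_m}|(P_n-P)(fh)|\uparrow Z .
\end{equation}
Likewise, $\Delta_m:=\max_{f\in T_m}|(P_n-P)f^2|$ increases to $\sup_{u\in U}|\langle(\hat\Sigma-\Sigma)u,u\rangle|$, which is at least $Z/2$ by polarization.

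\medskip
{\it Upper bound.} We have $|f|\le\sigma$ on $T_m$. If $g$ is standard Gaussian in $H_m$, the process $(g,f)$, $f\in T_m$, has the same covariance as $f(Y)$, $f\in T_m$. So its expected maximum is at most $w$. Put $W:=12w+4\sigma\sqrt t$. By Lemmas \ref{comparison} and \ref{squares}, with probability at least $1-e^{-t}$,
$$
\Delta_m\le\frac W\theta+\frac{4\theta\kappa^2W}{n}\,\Delta_m+\frac{8\theta\kappa^4\sigma^2W}{n}.
$$
Choose $\theta^{-1}:=\kappa^2(8W/n+4\sigma/\sqrt n)$. The second term is then at most $\Delta_m/2$, and the third is at most $2\kappa^2\sigma W/\sqrt n$. Thus, with the same probability,
$$
\Delta_m\le\kappa^2\biggl(\frac{12\,\sigma W}{\sqrt n}+\frac{16\,W^2}{n}\biggr).
$$
These events decrease in $m$, and on their intersection $Z$ is at most twice the right hand side. This proves \eqref{tail}. Since $\rr\ge2/\pi$, the bound in \eqref{tail} is at most an absolute constant times $t\kappa^2\sigma^2(\sqrt{\rr/n}\vee\rr/n)$. Integration in $t$ gives \eqref{moments}.

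\medskip
{\it Lower bound.} This part was already elementary in \cite{KL}, and we only condense the argument given there. Let $X$ be Gaussian and fix $u\in U$ with $\tau:=\langle\Sigma u,u\rangle^{1/2}>0$. Put
$$
\xi_j:=\langle X_j,u\rangle/\tau,\qquad x:=\Sigma u/\tau,\qquad X_j':=X_j-\xi_jx .
$$
The vector $\xi=(\xi_1,\dots,\xi_n)$ is standard Gaussian. It is jointly Gaussian and uncorrelated with $(X_1',\dots,X_n')$, hence independent of it. With $\eta:=|\xi|^2-n$,
$$
\frac n\tau(\hat\Sigma-\Sigma)u=\eta x+\sum_{j=1}^n\xi_jX_j' .
$$
Given $\xi$, the last sum is symmetric and has the law of $|\xi|X_1'$. By symmetry and the triangle inequality, the expected norm of the right hand side is at least that of either of its two terms. So
$$
\frac n\tau\,\E Z\ge\frac12\bigl(\E|\eta|\,\|x\|+\E|\xi|\;\E\|X_1'\|\bigr).
$$
Here $\E|\xi|\ge\sqrt n\,\E|\xi_1|\ge\sqrt n/3$. Also $\E\eta^2=2n$ and $\E\eta^4=12n(n+4)\le60n^2$, so H\"older's inequality gives $\E|\eta|\ge(\E\eta^2)^{3/2}(\E\eta^4)^{-1/2}\ge\sqrt n/3$. Using $\|x\|+\E\|X_1'\|\ge w$ and taking the supremum over $u$, we get
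$$
\E Z\ge\frac{\sigma w}{6\sqrt n}=\frac{\sigma^2}{6}\sqrt{\frac{\rr}{n}} .
$$
This suffices for \eqref{twosided} when $\rr\le2n$. When $\rr>2n$, the inequality $\|\hat\Sigma\|\ge\|X_1\|^2/n$ gives $\E Z\ge w^2/n-\sigma^2\ge\sigma^2\rr/(2n)$.
\end{proof}

We turn to the fluctuations of $\|\hat\Sigma-\Sigma\|$.

\begin{theorem}\label{conc}
Suppose that $X$ is Gaussian, and let $M$ be a median or the mean of $\|\hat\Sigma-\Sigma\|$. Then, for every $t\ge1$, with probability at least $1-e^{-t}$,
$$
\Bigl|\|\hat\Sigma-\Sigma\|-M\Bigr|\lesssim\|\Sigma\|\biggl[\biggl(1\vee\sqrt{\frac{\rr}{n}}\biggr)\sqrt{\frac tn}\ \vee\ \frac tn\biggr].
$$
\end{theorem}

This statement covers both regimes $\rr\le n$ and $\rr\ge n$. By Markov's inequality and Theorem \ref{main}, $M\le2\,\E\|\hat\Sigma-\Sigma\|\lesssim\|\Sigma\|(1\vee\rr/n)$. Theorem \ref{conc} therefore follows from the next bound, which is proved in Section \ref{sec:conc}.

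\begin{theorem}\label{implicit}
In the setting of Theorem \ref{conc}, for every $t\ge1$, with probability at least $1-e^{-t}$,
$$
\Bigl|\|\hat\Sigma-\Sigma\|-M\Bigr|\le8\,\|\Sigma\|^{1/2}\bigl(\|\Sigma\|+M\bigr)^{1/2}\sqrt{\frac tn}+16\,\|\Sigma\|\frac tn .
$$
\end{theorem}

\section{Proof of the concentration inequality}\label{sec:conc}

We use Gaussian concentration in the following form \cite[Theorem 5.6]{BLM}. If $G$ is a standard Gaussian vector in a finite-dimensional Euclidean space and $F$ is an $L$-Lipschitz function of $G$, then
\begin{equation}\label{gauss}
\mathbb P\{|F-\E F|>Lx\}\le2e^{-x^2/2},\qquad x>0 .
\end{equation}

The variable $Z$ grows quadratically, so \eqref{gauss} does not apply to it. In \cite{KL} this is handled by truncation, combined with either an iteration or the tail bound \eqref{tail}. Adamczak \cite{Ada} uses concentration for suprema of quadratic forms instead. We apply \eqref{gauss} directly to $(\sigma^2+Z)^{1/2}$. Taking a square root is a familiar device for quadratic functionals; the point here is that adding $\sigma^2$ makes the root globally Lipschitz.

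For $G=(g_1,\dots,g_n)\in H_m^n$ and $f\in H_m$, write $Gf:=n^{-1/2}\bigl((g_j,f)\bigr)_{j\le n}\in\mathbb R^n$, and define
$$
F_m(G):=\Bigl(\sigma^2+\max_{f,h\in T_m}\bigl|(Gf,Gh)-(f,h)\bigr|\Bigr)^{1/2}.
$$

\begin{lemma}\label{lip}
The function $F_m$ is Lipschitz on the Euclidean space $H_m^n$, with constant $L:=\sigma/\sqrt n$.
\end{lemma}

\begin{proof}
Let $G,G'\in H_m^n$ and $\delta:=L|G'-G|$. For $f\in T_m$, we have $|G'f-Gf|\le\delta$ by Cauchy--Schwarz, and $|Gf|\le F_m(G)$ by taking $h=f$ in the definition. Hence, for $f,h\in T_m$,
$$
|(G'f,G'h)-(Gf,Gh)|\le2\delta F_m(G)+\delta^2 .
$$
It follows that $F_m(G')^2\le(F_m(G)+\delta)^2$. Now exchange $G$ and $G'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{implicit}]
If $G$ is standard Gaussian in $H_m^n$, the arrays $(g_j,f)$ and $f(X_j)$, indexed by $j\le n$ and $f\in T_m$, have the same law. By Lemma \ref{lip}, the variables
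$$
\Bigl(\sigma^2+\max_{f,h\in T_m}|(P_n-P)(fh)|\Bigr)^{1/2}
$$
satisfy \eqref{gauss} with $L=\sigma/\sqrt n$. By \eqref{approx}, they increase to the integrable variable $F:=(\sigma^2+Z)^{1/2}$. Monotone convergence and Fatou's lemma show that $F$ satisfies \eqref{gauss} too.

Put $\rho:=(\sigma^2+M)^{1/2}$. We claim that $|\rho-\E F|\le2L$. If $M$ is a median of $Z$, then $\rho$ is a median of $F$, and the claim follows from \eqref{gauss} because $2e^{-2}<1/2$. If $M=\E Z$, then $\rho^2=(\E F)^2+\operatorname{Var}F$, and integrating \eqref{gauss} gives $\operatorname{Var}F\le4L^2$.

Now use \eqref{gauss} with $x=2\sqrt t$. With probability at least $1-2e^{-2t}\ge1-e^{-t}$, we have $|F-\rho|\le4L\sqrt t$, and then
\[
|Z-M|=|F^2-\rho^2|\le2\rho|F-\rho|+|F-\rho|^2\le8\rho L\sqrt t+16L^2t .\qedhere
\]
\end{proof}

\end{document}
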